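\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sd}{\mathsf d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{On the constraint implicit in a particle filter:\\ exact high-dimensional asymptotics\\ for continuous-discrete state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle filters (PFs) collapse when the number of particles $N$ is too small for the dimension $d$, and constraining their dynamics has been proposed as a remedy. This paper determines what a PF, either standard or constrained by coordinatewise barriers, computes in that situation. The signal is a diffusion on a ring of $d$ sites with finite-range interactions of any strength, such as the stochastic Lorenz 96 system, and it is observed at finitely many times. We prove that, when $\log N$ is of order $d$, the PF asymptotically performs exact Bayesian inference subject to one entropy constraint per observation time. The solution of this constrained problem is a Doob $h$-transform that discounts future observations, and the discount factors are given by a finite-dimensional formula of Parisi type. It determines the log-likelihood estimate up to $o(d)$, the local marginals of the particles in total variation, and the limit law of the weight of a resampled particle. As consequences, we obtain the critical exponent for $N$, a limit on the saving that any constraint can bring, and an example in which a PF is inconsistent although its largest weight vanishes at every step.
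\end{abstract}

\section{Introduction}

\subsection{Motivation and background}

A particle filter (PF) represents the conditional law of a hidden state by $N$ simulated trajectories, which are repeatedly weighted and resampled \cite{Gordon93,DelMoral04}. Its convergence as $N\to\infty$ is well understood. When the state dimension $d$ is large, however, no affordable $N$ belongs to that regime.

For a single update in Gaussian or product models, it is shown in \cite{Bengtsson08,Snyder08} that one particle takes all the weight unless $N$ grows very quickly with $d$. Chatterjee and Diaconis \cite{Chatterjee18} proved that one importance sampling step needs a sample of size roughly the exponential of a relative entropy. For several steps there are bounds that give sufficient sample sizes \cite{DelMoral04,Huggins19}, and for weakly interacting models the difficulty can be avoided by localising the algorithm \cite{Rebeschini15}. These results say when a PF works or fails. They do not describe a filter that keeps running after a collapse, with the output of each collapsed step serving as the input of the next one.

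The present work was prompted by the constrained PFs of Erdogan, Lord and Miguez \cite{ELM26,ELM25}. These algorithms keep the particles in plausible regions, either by conditioning each transition on a compact set or by adding a barrier term to the drift. The error bounds in \cite{ELM26} are informative when $N$ is large for a fixed model and the constraint is almost inactive. The experiment in the same paper lies far outside that range: with $N=100$, a constrained PF tracks a stochastic Lorenz 96 system of dimension 400, while the standard PF already fails in dimension 50. Two questions arise.
\begin{itemize}
\item Which law do the particles follow in high dimension, with or without a constraint?
\item How many particles can a constraint save?
\end{itemize}

\subsection{Contributions}

Our main finding is that a finite number of particles is itself a constraint, and that this constraint can be written down exactly. For diffusions on a ring with $\log N\asymp d$, Theorem \ref{thMain} shows that a particle follows the law closest to the posterior among those that satisfy one entropy inequality per observation time. This law is a Doob $h$-transform whose backward recursion is raised to a power $\beta_k\in(0,1]$ at the $k$-th step. No mixing, weak coupling, small noise, log-concavity or filter stability is assumed. The drift may depend on the data, so coordinatewise barriers are allowed. To our knowledge, this is the first exact description of a PF with resampling, below its consistency threshold, for a nonlinear interacting model.

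Theorem \ref{thWeights} shows that the last discount factor can be read from the weights. Corollary \ref{corThreshold} gives the exponent at which all discounting disappears. Theorem \ref{thConstraints} addresses the second question above. With subexponential $N$, a barrier-constrained PF is locally equivalent to one run of the modified dynamics. Moreover, no constraint, hard or soft, can reproduce the local posterior path marginals unless $\log N$ reaches an explicit mutual information.

The closest antecedent of our variational problem is the analysis by Bolthausen and Kistler \cite{BK} of a version of Derrida's generalised random energy model \cite{Derrida85}. Entropy constraints on successive marginals, nested tilts and their duality all appear there, for a fixed tree with i.i.d.\ coordinates and a bounded energy. Selection among particles on the line has also been studied on a logarithmic scale \cite{DST}. In our problem the tree is generated by resampling, so each constraint depends on the earlier solutions. The coordinates are also unbounded, inhomogeneous and strongly coupled, so Sanov's theorem is unavailable. Its replacement, Lemma \ref{lmRigid}, is the main technical step.

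\subsection{Organization of the paper}

Section \ref{sBackground} describes the models and the algorithm. The results are stated in Section \ref{sResults} and applied to two examples in Section \ref{sExamples}. Section \ref{sProofs} contains the proofs, and Section \ref{sConclusions} discusses the scope of the analysis.

\section{Filtering in discretely-observed lattice diffusions}\label{sBackground}

\subsection{State space models}

The coordinates, or sites, are indexed by the ring $\mathbb Z/d\mathbb Z$, with distance $|i-l|$. The signal solves the stochastic differential equation (SDE)
\begin{equation}\label{eqSDE}
\sd X(t)=a(X(t),t)\,\sd t+\sigma\,\sd W(t),\qquad X(0)=x^\circ\in\R^d,
\end{equation}
where $\sigma>0$ and $W$ is a $d$-dimensional Wiener process. Observations are taken at times $0=t_0<t_1<\dots<t_M$ and yield likelihoods $g_1,\dots,g_M$. Unless stated otherwise they are fixed, and the drift may depend on them.

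\begin{assumption}\label{asModel}
There are constants $r\ge1$ and $C_0$, and numbers $\kappa_i\ge\max\{1,(x_i^\circ)^2\}$ with $d^{-1}\sum_i\kappa_i^4\le C_0$, such that:
\begin{enumerate}[(a)]
\item the drift is Borel and locally Lipschitz in $x$, uniformly in $t$; its entry $a_i$ involves only the coordinates $x_l$ with $|l-i|\le r$; and
\[
|a_i(x,t)|\le C_0\Big(\kappa_i+\sum_{|l-i|\le r}x_l^2\Big),\qquad x^\top a(x,t)\le C_0(d+|x|^2);
\]
\item $g_n(x)=\prod_i g_{n,i}(x_i)$, where $0\le-\log g_{n,i}(z)\le C_0(\kappa_i+z^2)$.
\end{enumerate}
\end{assumption}

Then \eqref{eqSDE} has a unique solution, which does not explode. We denote its law by $P$ and its transition kernel from $t_{n-1}$ to $t_n$ by $K_n$. If the drift contains a barrier, these symbols and the posterior laws below refer to the constrained model.

All limits are taken as $d\to\infty$ along an arbitrary sequence of models, with $r$, $C_0$, $\sigma$ and the time grid fixed. Hence the $o(\cdot)$ terms are uniform over such models. The letter $C$ denotes constants independent of $d$.

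\subsection{Bayesian filtering}

Let $\Omega_n=C([0,t_n],\R^d)$. For a law $Q$ on $\Omega_n$, we write $Q(f)=\int f\,\sd Q$ and let $Q_{|k}$ be its restriction to $[0,t_k]$. We regard $g_k$ as the path function $g_k(X(t_k))$ and define
\[
\gamma_k=g_1\cdots g_{k-1}P_{|k},\qquad Z_n=\gamma_n(g_n),\qquad \Pi_n=g_n\gamma_n/Z_n,\qquad Z_0=1 .
\]
Thus $\Pi_n$ is the posterior law of the path. Its marginal at time $t_k$ is the smoother $\pi_{k|n}$, and $\pi_n=\pi_{n|n}$ is the optimal filter. The predictive law $\xi_k$ is the marginal of $\gamma_k/Z_{k-1}$ at time $t_k$.

We use $\KL(Q\|\mu)=Q(\log \sd Q/\sd\mu)$ for any finite measure $\mu$. Local marginals are compared by means of
\[
D_\rho(Q,Q')=\frac1d\sum_i\sup_{B}|Q(B)-Q'(B)|,
\]
where the $i$-th supremum is over the events that involve only the paths at the sites within distance $\rho$ of $i$. A \emph{$\rho$-local sum} is a function $\Phi=\sum_i\phi_i$, where $|\phi_i|\le1$ and $\phi_i$ depends only on those paths. Clearly, $2d\,D_\rho(Q,Q')=\sup_\Phi\{Q(\Phi)-Q'(\Phi)\}$.

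\subsection{Particle filters}

We keep track of the ancestral path of every particle.

\begin{algo}[Standard PF]\label{alPF}
Set $x_0^j=x^\circ$ for $j=1,\dots,N$. At step $n\ge1$:
\begin{enumerate}
\item extend each path $x_{n-1}^j$ to $[0,t_n]$ with an independent solution of \eqref{eqSDE}, and call the result $\bar x_n^j$;
\item compute the weights $w_n^j=g_n(\bar x_n^j)/\sum_l g_n(\bar x_n^l)$;
\item draw $x_n^1,\dots,x_n^N$ independently from $\sum_j w_n^j\delta_{\bar x_n^j}$.
\end{enumerate}
\end{algo}

A barrier-constrained PF is Algorithm \ref{alPF} run with a modified drift. The outputs are
\[
\pi_n^N=\sum_j w_n^j\delta_{\bar x_n^j(t_n)}\qquad\text{and}\qquad Z_n^N=\prod_{k=1}^n\frac1N\sum_j g_k(\bar x_k^j).
\]
We denote the law of the resampled path $x_n^1$ by $Q_n^N$. Its marginal at time $t_n$ is $\E\pi_n^N$. The regime of interest is the following.

\begin{assumption}\label{asN}
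There are constants $0<\alpha_-\le\alpha_+<\infty$ such that $\alpha_-d\le\log N\le\alpha_+d$.
\end{assumption}

\section{Particle filters as constrained Bayesian filters}\label{sResults}

\subsection{The implicit constraint}

For a law $Q$ on $\Omega_n$ and $k\le n$, let
\[
\cH_k(Q)=\KL(Q_{|k}\|\gamma_k),\qquad \cF_n(Q)=\KL(Q\|g_n\gamma_n)=\KL(Q\|\Pi_n)-\log Z_n .
\]
The unconstrained minimiser of $\cF_n$ is the posterior, and the minimum is $-\log Z_n$. Starting from $s_0=0$, define recursively
\begin{equation}\label{eqPrimal}
s_n=\min\big\{\cF_n(Q):\ \cH_k(Q)\le s_{k-1}+\log N\ \text{ for }k=1,\dots,n\big\}.
\end{equation}
Informally, the $k$-th inequality requires that paths typical of $Q$ be present among the $N$ particles alive at time $t_k$.

\begin{definition}\label{defDiscount}
For $\beta\in(0,1]^n$, set $h_n=1$ and $h_{k-1}=K_k\big((g_kh_k)^{\beta_k}\big)$. The \emph{discounted $h$-transform} $Q^\beta$ is the law on $\Omega_n$ with density
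\[
\frac{\sd Q^\beta}{\sd P}=\prod_{k=1}^n\frac{(g_kh_k)^{\beta_k}(X(t_k))}{h_{k-1}(X(t_{k-1}))}.
\]
Its \emph{temperatures} are $T_k=(\beta_k\cdots\beta_n)^{-1}$ for $k\le n$, and $T_{n+1}=1$.
\end{definition}

The choice $\beta=(1,\dots,1)$ gives $\Pi_n$. In general, $Q^\beta$ is Markov, with kernels proportional to $(g_kh_k)^{\beta_k}(x)K_k(x',\sd x)$ and normalised separately for each $x'$. They have the form of the constrained kernels in \cite{ELM26}, with $(g_kh_k)^{\beta_k}$ in place of an indicator function.

\begin{proposition}\label{prDual}
Under Assumptions \ref{asModel} and \ref{asN}, problem \eqref{eqPrimal} has a unique minimiser $Q_n^\star$, and
\begin{equation}\label{eqDual}
s_n=\max_{\beta\in(0,1]^n}\Big\{-T_1\log h_0(x^\circ)-\sum_{k=1}^n(T_k-T_{k+1})(s_{k-1}+\log N)\Big\}.
\end{equation}
Every maximiser $\beta$ satisfies $Q_n^\star=Q^\beta$ and $T_1\le C$. If $Q_n^\star$ satisfies the $k$-th constraint strictly, then $\beta_k=1$.
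\end{proposition}

See Section \ref{ssDual} for a proof. The maximiser depends on $n$, $N$ and the data.

\subsection{High-dimensional limit}

\begin{theorem}\label{thMain}
Let Assumptions \ref{asModel} and \ref{asN} hold. For every $n\le M$ and every $\rho\ge0$,
\begin{enumerate}[(a)]
\item $\E\,|\log Z_n^N+s_n|=o(d)$;
\item $\KL(Q_n^N\|Q_n^\star)=o(d)$;
\item $D_\rho(Q_n^N,Q_n^\star)\to0$, and $\E\,|\Phi(x_n^1)-Q_n^\star(\Phi)|=o(d)$ uniformly over $\rho$-local sums $\Phi$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{ssMain}. Up to the normalisation of $g_n$, the ratio $Z_n^N/Z_{n-1}^N$ is the density that the PF forecasts for the $n$-th observation. Part (a) therefore gives the logarithmic score of every forecast. Part (c) gives the spatial statistics of a resampled particle in a single run.

The last discount factor also governs the weights.

\begin{theorem}\label{thWeights}
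Let Assumptions \ref{asModel} and \ref{asN} hold. Suppose that $g_{n,i}(z)=\exp\{-(z-y_{n,i})^2/(2\sigma_y^2)\}$, with $\sigma_y>0$ fixed, at a fraction of the sites that is bounded away from zero. If $\beta$ maximises \eqref{eqDual} then, for every integer $p\ge1$,
\[
\E\sum_{j=1}^N(w_n^j)^{p+1}-\prod_{l=1}^p\Big(1-\frac{\beta_n}{l}\Big)\longrightarrow0 .
\]
Equivalently, the weight of a resampled particle is asymptotically $\mathrm{Beta}(1-\beta_n,\beta_n)$, understood as $\delta_0$ when $\beta_n=1$.
\end{theorem}

See Section \ref{ssWeights} for a proof. In particular, the reciprocal of the effective sample size has mean $1-\beta_n+o(1)$. The same Beta law describes a size-biased Gibbs weight in the frozen random energy model \cite{Ruelle87}.

\subsection{The critical number of particles}

Define
\[
I_n=\max_{1\le k\le m\le n}\KL(\pi_{k|m}\|\xi_k).
\]
The terms with $k=m$ are the one-step exponents of \cite{Chatterjee18}. The other terms account for observations that arrive after the particles of step $k$ have been drawn.

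\begin{corollary}\label{corThreshold}
Let Assumptions \ref{asModel} and \ref{asN} hold, and fix $\eps>0$.
\begin{enumerate}[(a)]
\item If $\log N\ge I_n+\eps d$, then $Z_n^N/Z_n\to1$ in probability and $\sup_{|f|\le1}\E|\pi_n^N(f)-\pi_n(f)|\to0$.
\item If $\log N\le I_n-\eps d$, then there are $\delta>0$ and $\rho$ such that, for every large $d$ and some $m\le n$,
\[
\KL(Q_m^\star\|\Pi_m)\ge\delta d,\qquad \E\log(Z_m/Z_m^N)\ge\delta d,\qquad D_\rho(Q_m^N,\Pi_m)\ge\delta .
\]
\end{enumerate}
\end{corollary}

See Section \ref{ssRest} for a proof.

\subsection{The effect of explicit constraints}

To compare a constrained PF with the true posterior we need a model for the data.

\begin{assumption}\label{asData}
The observations are $Y_{n,i}=X_i(t_n)+U_{n,i}$ for $i$ in a deterministic set $O$, where the $U_{n,i}$ are i.i.d.\ $\mathcal N(0,\sigma_y^2)$ and independent of $X$. The signal solves \eqref{eqSDE} with a drift that does not depend on the data and satisfies Assumption \ref{asModel}(a) with $\kappa_i\equiv1$. Moreover, $\sup_{d,i,t\le t_M}\E X_i(t)^8<\infty$.
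\end{assumption}

In this case take $\kappa_i=1+(x_i^\circ)^2+\one_{\{i\in O\}}\max_nY_{n,i}^2$. Then $d^{-1}\sum_i\kappa_i^4$ is bounded in probability, so all the preceding results hold in probability with respect to the data.

Call an algorithm \emph{causal} if it has two properties. First, at each time $t_k$ it holds $N$ paths computed from $Y_{1:k}$ and independent randomness. Second, its output at time $t_n$ is a path that extends one of these, for every $k\le n$. The class contains auxiliary PFs, PFs with optimal proposals, and PFs with hard or soft constraints built from the available data.

\begin{theorem}\label{thConstraints}
\begin{enumerate}[(a)]
\item Under Assumption \ref{asModel}, if $\log N=o(d)$ then $D_\rho(Q_n^N,P_{|n})\to0$ for every $\rho$.
\item Under Assumption \ref{asData}, let $\hat Q$ be the conditional law, given $Y_{1:n}$, of the output of a causal algorithm, and let $\Pi_n$ be the true posterior. If $\E D_\rho(\hat Q,\Pi_n)\to0$ for every $\rho$, then
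\[
\log N\ge\max_{k<n}\mathrm I\big(X(t_k);Y_{k+1:n}\,\big|\,Y_{1:k}\big)-o(d),
\]
where $\mathrm I$ denotes conditional mutual information.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{ssRest}. By part (a), with subexponential $N$ the data influence the local marginals only through the barrier. Part (b) is a multi-step counterpart of the bounds for the optimal proposal in \cite{Snyder15}. It concerns local \emph{path} marginals, and does not exclude a barrier that reproduces only the marginals at time $t_n$.

\section{Two examples}\label{sExamples}

\subsection{Stochastic Lorenz 96 model}

The drift
\begin{equation}\label{eqL96}
a_i(x)=x_{i-1}(x_{i+1}-x_{i-2})-x_i+F
\end{equation}
satisfies Assumption \ref{asModel}(a) with $r=2$, because its quadratic part is orthogonal to $x$. The assumption is preserved if we add a barrier force $-\partial_zB_i(x_i,t)$ that is locally Lipschitz in $z$, uniformly in $t$, and obeys $|\partial_zB_i(z,t)|\le C(|z|+\sqrt{\kappa_i})$. A quadratic penalty outside an interval centred at the observation is an example. The next lemma, proved in Section \ref{ssMoments}, verifies Assumption \ref{asData}.

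\begin{lemma}\label{lmMoments}
For the drift \eqref{eqL96} and $\max_i|x_i^\circ|\le C$, we have $\sup_{d,i,t\le t_M}\E|X_i(t)|^p<\infty$ for every $p$.
\end{lemma}

Hence Section \ref{sResults} applies to this model for every forcing $F$, all positive noise levels, every observation grid and every set $O$ of observed sites (of positive density, in the case of Theorem \ref{thWeights}).

\subsection{A solvable model}

Take $a=0$, $x^\circ=0$, all sites observed, equally spaced times, and units in which $\sigma_y=1$. Put $q=\sigma^2(t_k-t_{k-1})$ and suppose that $d^{-1}\log N\to\alpha>0$. The statements in this subsection hold with probability tending to one over the data.

Under $Q^\beta$ the coordinates are independent and Gaussian. Let $\omega_k$ be the precision of $h_k$ and $v_k$ the variance of a coordinate at time $t_k$. Definition \ref{defDiscount} gives $\omega_n=0$, $v_0=0$ and
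\[
\chi_k=\frac1{1+q\beta_k(1+\omega_k)},\qquad \omega_{k-1}=\frac{1-\chi_k}{q},\qquad v_k=\chi_k^2v_{k-1}+q\chi_k .
\]
Thus $v_n$ is strictly decreasing in each $\beta_k$, and equals the Kalman variance only when $\beta\equiv1$.

Let $p_k$ be the Kalman predictive variance. By the law of large numbers,
\[
d^{-1}\KL(\pi_{k|n}\|\xi_k)\to\tfrac12\log\big(1+p_k(1+\omega_k)\big),
\]
with $\omega_k$ evaluated at $\beta\equiv1$. Put $p=(q+\sqrt{q^2+4q})/2$. Then $p_k\uparrow p$ as $k\to\infty$, and $\omega_k\uparrow1/p$ as $n-k\to\infty$. The one-step exponents and the exponents $\iota_n=\lim I_n/d$ therefore increase, respectively, to
\[
\alpha_1=\tfrac12\log(1+p)\qquad\text{and}\qquad\alpha_2=\tfrac12\log(2+p).
\]

If $\alpha>\alpha_2$, the PF is consistent at every fixed time. If $\alpha<\alpha_2$, Corollary \ref{corThreshold}(b) applies for a large enough $n$. By \eqref{eqNearOne} below, the corresponding $\beta$ stays away from $(1,\dots,1)$, so $v_m$ exceeds the Kalman variance by a fixed amount. By Theorem \ref{thMain}(c), even the one-dimensional marginals of $\E\pi_m^N$ are then wrong.

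The bound of Theorem \ref{thConstraints}(b) tends to $\alpha_2-\alpha_1$ per site as $k,n-k\to\infty$. The noise levels and observation gap of \cite{ELM26} give $q=0.1$, for which $\alpha_1\approx0.157$, $\alpha_2\approx0.431$ and $\alpha_2-\alpha_1\approx0.274$. As $q\to0$, the one-step exponent vanishes, while the other two both tend to $\frac12\log2$. With frequent observations, the local path marginals thus require about $2^{d/2}$ particles, whatever the constraint.

The failure can be invisible in the weights. Let $n$ be the first index with $\iota_n>\alpha_1$, and take $\alpha\in(\alpha_1,\iota_n)$. For $m<n$ the posterior $\Pi_m$ is strictly feasible, so there is no discounting. At step $n$, the law $\Pi_n$ violates the constraints by at most $(\iota_n-\alpha+o(1))d$, whereas $\gamma_n/Z_{n-1}$ satisfies them with slack at least $(\alpha-\alpha_1-o(1))d$. Mixing these two laws shows that $\KL(Q_n^\star\|\Pi_n)/d$ is arbitrarily small when $\alpha$ is close to $\iota_n$. Since $\Pi_n$ satisfies the last constraint with that same slack, Lemma \ref{lmRigid}(c) shows that $Q_n^\star$ satisfies it strictly. Hence $\beta_n=1$. By Theorem \ref{thWeights}, the largest weight tends to zero at every step up to $n$, and yet the filter at time $t_n$ is wrong.

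\section{Proofs}\label{sProofs}

\subsection{Ancillary results on local costs}

Fix $n$ and consider laws on $\Omega_n$. We use three standard facts from Girsanov theory under a finite entropy condition \cite{Follmer85,Leonard12,LS}.
\begin{itemize}
\item[(G1)] If $\KL(Q\|P)<\infty$, there is an adapted process $u^Q$ such that, under $Q$, the path solves \eqref{eqSDE} with drift $a+\sigma u^Q$. Moreover, $\KL(Q_{|k}\|P_{|k})=\frac12Q(\int_0^{t_k}|u^Q|^2\sd t)$.
\item[(G2)] Suppose that, on some filtered space, $X'$ solves \eqref{eqSDE} with drift $a(X',t)+\sigma v$, where $\E\int|v|^2\sd t<\infty$. Then its law $Q'$ has finite entropy, and $u^{Q'}(t)$ is the conditional expectation of $v(t)$ given the past of $X'$.
\item[(G3)] If $\KL(Q\|P)<\infty$ and $Q'=fQ$ with $f$ bounded, then $\frac12Q'(\int|u^{Q'}-u^Q|^2\sd t)\le\KL(Q'\|Q)$.
\end{itemize}
For $k\le n$, define the \emph{costs} at site $i$ as
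\[
e_{k,i}(Q)=\frac12Q\Big(\int_{t_{k-1}}^{t_k}(u_i^Q)^2\sd t\Big),\qquad \ell_{k,i}(Q)=-Q(\log g_{k,i}).
\]
The letter $c$ stands for any of these $2n$ nonnegative costs. We write $c_i$ for its value at site $i$, $c_A=\sum_{i\in A}c_i$, and omit the subscript for the sum over the ring. Then
\begin{equation}\label{eqHF}
\cH_k=\sum_{j\le k}e_j+\sum_{j<k}\ell_j,\qquad \cF_n=\sum_{j\le n}(e_j+\ell_j).
\end{equation}

It\^o's formula, localisation and Gronwall's lemma give $\sup_tQ(|X(t)|^2)\le C(d+\KL(Q\|P))$. The same bound follows for $\sum_iQ(\int|a_i|\,\sd t)$ and for each $\ell_k$. The integral form of the SDE then yields
\begin{equation}\label{eqEnergy}
\sum_i\Big[Q\big(\sup_t|X_i(t)|\big)+c_i(Q)\Big]\le C\big(d+\KL(Q\|P)\big).
\end{equation}
The law $R$ of $x^\circ+\sigma W$ has $u^R=-a/\sigma$, so $c_i(R)\le C\sum_{|l-i|\le r}\kappa_l^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eqFiller}
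c_A(R)\le C\sqrt{|A|\,d}\qquad\text{for every set of sites }A.
\end{equation}

Given $\eps\in(0,1/12]$ and $L>0$, let
\[
V_i=\{l:|l-i|\le2r\},\qquad G_i=\big\{\sup\nolimits_t|X_l(t)|\le L\text{ for all }l\in V_i\big\}.
\]
Call $i$ \emph{good for $Q$} if $Q(G_i)\ge1-\eps$ and, for all $l\in V_i$ and all costs, $\kappa_l\le L$ and $c_l(Q)\le L$. Suppose that $\KL(Q\|P)\le Cd$. By \eqref{eqEnergy} and Markov's inequality we can, and always do, choose $L=L(\eps,C)$ so that at most $\eps d$ sites fail to be good.

\begin{lemma}\label{lmSplice}
All laws below are assumed to have finite entropy relative to $P$.
\begin{enumerate}[(a)]
\item If $Q'=fQ$ with $f\le1+\theta$ and $0<\theta\le1$, then $c_A(Q')\le(1+\theta)^2c_A(Q)+2$ for every $A$.
\item Partition the ring into $m\ge2$ arcs $A_j=[i_j,i_{j+1})$, each with at least $2r$ sites. Let $\tilde Q_j=f_jQ_j$, where $i_j$ and $i_{j+1}$ are good for $Q_j$, $f_j\le2$, and $f_j=0$ outside $G_{i_j}\cap G_{i_{j+1}}$. Define the \emph{splice} $S$ as the law under which the arcs are independent and $A_j$ has its marginal under $\tilde Q_j$. Then
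\[
c(S)\le\sum_jc_{A_j}(\tilde Q_j)+C_Lm,
\]
where $C_L$ depends on $L$ but not on the lengths of the arcs.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are immediate for the costs $\ell_k$, so consider $e_k$. For (a), use
\[
(u_i^{Q'})^2\le(1+\theta)(u_i^Q)^2+(1+1/\theta)(u_i^{Q'}-u_i^Q)^2,
\]
together with (G3) and $(1+1/\theta)\log(1+\theta)\le2$.

For (b), take independent paths $X^j\sim\tilde Q_j$ and set $X'_l=X_l^j$ for $l\in A_j$. Then $X'\sim S$, and (G2) applies with
\[
v_l=u_l^{\tilde Q_j}(X^j)+\sigma^{-1}\big(a_l(X^j,t)-a_l(X',t)\big),\qquad l\in A_j .
\]
If $[l-r,l+r]\subset A_j$, the second term vanishes and Jensen's inequality gives $e_{k,l}(S)\le e_{k,l}(\tilde Q_j)$. There are at most $2rm$ other sites. For each of them, $[l-r,l+r]$ lies in $V_i$ for an endpoint $i$, and meets only the two arcs adjacent to $i$. The second term is then bounded by a constant that depends on $L$, and $e_{k,l}(\tilde Q_j)\le4L+2$ by (a). Hence $e_{k,l}(S)\le C_L$.
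\end{proof}

For $\beta\in(0,1]^n$, put $\lambda_k=T_k-T_{k+1}\ge0$. By \eqref{eqHF},
\begin{equation}\label{eqJ}
J:=\sum_{k=1}^n(T_ke_k+T_{k+1}\ell_k)=\cF_n+\sum_{k=1}^n\lambda_k\cH_k .
\end{equation}
For a bounded path function $\Psi$, define $Q^{\beta,\Psi}$ as in Definition \ref{defDiscount}, but with $h_n=e^\Psi$ and with $K_k$ replaced by the conditional expectation under $P$ given the path up to $t_{k-1}$. Write $J^\Psi(Q)=J(Q)-Q(\Psi)$.

\begin{lemma}\label{lmGap}
The minimum of $J^\Psi$ is $-T_1\log h_0$, and it is attained only at $Q^{\beta,\Psi}$. For every $Q$ of finite entropy,
\[
\KL(Q\|Q^{\beta,\Psi})\le J^\Psi(Q)-J^\Psi(Q^{\beta,\Psi})\le T_1\KL(Q\|Q^{\beta,\Psi}).
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $|\log h_k|\le\|\Psi\|_\infty+C(d+|X(t_k)|^2)$. Thus the terms below are finite by the energy estimate. The law $Q^{\beta,\Psi}$ itself has finite entropy, by the same bound and induction over the time intervals. The numbers
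\[
\delta_k=\KL(Q_{|k}\|Q^{\beta,\Psi}_{|k})-\KL(Q_{|k-1}\|Q^{\beta,\Psi}_{|k-1})
\]
are nonnegative, and they equal $e_k(Q)+\beta_k\ell_k(Q)-\beta_kQ(\log h_k)+Q(\log h_{k-1})$. Since $T_k\beta_k=T_{k+1}$, a telescopic sum gives
\[
\sum_kT_k\delta_k=J^\Psi(Q)+T_1\log h_0 .
\]
Finally, $1\le T_k\le T_1$ and $\sum_k\delta_k=\KL(Q\|Q^{\beta,\Psi})$.
\end{proof}

In particular, $\cF_n(Q^\beta)\le J(Q^\beta)\le J(\Pi_n)\le T_1\cF_n(\Pi_n)$. Since $\cF_n(\Pi_n)\le\cF_n(P)\le Cd$, we obtain
\begin{equation}\label{eqNearOne}
\KL(Q^\beta\|\Pi_n)\le C(T_1-1)d .
\end{equation}

\subsection{Rigidity of discounted transforms}

The next lemma excludes phase coexistence under $Q^\beta$. It builds on the classical idea that, in one dimension, an interface has bounded cost \cite{BLP}. However, $Q^\beta$ need not be a Markov field in space, so we apply this idea to the functional $J$.

\begin{lemma}\label{lmRigid}
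Let Assumption \ref{asModel} hold, and let $\beta=\beta(d)$ satisfy $T_1\le C$. Let $Q=Q(d)$ have finite entropy relative to $P$.
\begin{enumerate}[(a)]
\item If $\KL(Q\|Q^\beta)=o(d)$, then $D_\rho(Q,Q^\beta)\to0$ for every $\rho$.
\item If $\KL(Q\|P)\le Cd$ and $D_\rho(Q,Q^\beta)\to0$ for every $\rho$, then $c(Q)\ge c(Q^\beta)-o(d)$ for every cost.
\item If $\KL(Q\|Q^\beta)=o(d)$, then $c(Q)=c(Q^\beta)+o(d)$ for every cost.
\item Let $f_k=\sd Q^\beta_{|k}/\sd\gamma_k$ and $\eps>0$. The events
\[
\{\log f_k>\cH_k(Q^\beta)+\eps d\},\quad k\le n,\qquad\text{and}\qquad\{\log(f_n/g_n)>\cF_n(Q^\beta)+\eps d\}
\]
have $Q^\beta$-probability tending to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $\eps\in(0,1/12]$ and a $\rho$-local sum $\Phi=\sum_i\phi_i$. For $0\le\theta\le1$, write $Q^\theta=Q^{\beta,\theta\Phi}$, so that $Q^0=Q^\beta$. We have $\KL(Q^\theta\|P)\le J(Q^\theta)\le J(P)+2d\le Cd$, so one value of $L$ serves for all $\theta$. We claim that there is $\theta>0$, independent of $d$ and $\Phi$, such that
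\begin{equation}\label{eqResponse}
|Q^\theta(\Phi)-Q^0(\Phi)|\le24\eps d\qquad\text{for all large }d.
\end{equation}

\emph{Choice of a scale.} Define
\[
m_{i,b}=\frac1b\sum_{l\in[i,i+b)}\big(\phi_l-Q^0(\phi_l)\big),\qquad \Delta_{i,b}=m_{i,b}-m_{i-b,b},\qquad v_b=\frac1d\sum_iQ^0(m_{i,b}^2)\in[0,1].
\]
The parallelogram identity gives $v_b-v_{2b}=(4d)^{-1}\sum_iQ^0(\Delta_{i,b}^2)$. Fix an integer $b_0\ge\max\{2r,8\rho/\eps\}$, let $p$ be an integer to be chosen below, and set $\theta=(2^pb_0+2\rho)^{-1}$. By telescoping, some $b\in\{b_0,2b_0,\dots,2^{p-1}b_0\}$ satisfies $d^{-1}\sum_iQ^0(\Delta_{i,b}^2)\le4/p$. Hence, for all but $5\eps d$ sites $i$, the sites $i$ and $i+b$ are good for both $Q^0$ and $Q^\theta$, and
\begin{equation}\label{eqRare}
Q^0(|\Delta_{i,b}|>\eps)\le4/(p\eps^3).
\end{equation}

\emph{Exchange of an arc.} Fix such a site and let $A=[i,i+b)$. Let $\tilde Q^0$ and $\tilde Q^\theta$ be the two laws conditioned on $G_i\cap G_{i+b}$. Let $S$ be the splice of $\tilde Q^\theta$ on $A$ with $\tilde Q^0$ on the complementary arc, and let $S'$ be the opposite splice. Lemmas \ref{lmSplice} and \ref{lmGap} give
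\begin{align*}
J(S)+J(S')&\le J(\tilde Q^0)+J(\tilde Q^\theta)+C_L,\\
J(\tilde Q^0)&\le J(Q^0)+T_1\log2,\\
J^{\theta\Phi}(\tilde Q^\theta)&\le J^{\theta\Phi}(Q^\theta)+T_1\log2\le J^{\theta\Phi}(S')+T_1\log2 .
\end{align*}
The laws $S'$ and $\tilde Q^\theta$ agree outside $A$, so $\theta|S'(\Phi)-\tilde Q^\theta(\Phi)|\le2\theta(b+2\rho)\le2$. Adding the three inequalities, we find
\[
\KL(S\|Q^0)\le J(S)-J(Q^0)\le C_L+2T_1\log2+2 .
\]
This bound does not depend on $p$, $b$ or $d$.

\emph{Conclusion.} For any event $B$ we have $S(B)\log(1/Q^0(B))\le\KL(S\|Q^0)+\log2$. By \eqref{eqRare}, we can therefore fix $p$ so that $S(|\Delta_{i,b}|>\eps)\le\eps$. As $|\Delta_{i,b}|\le4$, this gives $|S(\Delta_{i,b})|\le5\eps$.

Each block average has at most $2\rho$ terms that involve sites of both arcs, and the conditioning changes probabilities by at most $2\eps$. Since $Q^0(m_{i-b,b})=0$, it follows that
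\[
|S(m_{i,b})-Q^\theta(m_{i,b})|\le4\rho/b+4\eps,\qquad |S(m_{i-b,b})|\le4\rho/b+4\eps .
\]
Thus $|Q^\theta(m_{i,b})|\le14\eps$. At the exceptional sites we use $|m_{i,b}|\le2$. The identity $\sum_im_{i,b}=\Phi-Q^0(\Phi)$ now proves \eqref{eqResponse}.

The minimising properties of $Q^\theta$ and $Q^0$ give
\[
\theta\big(Q(\Phi)-Q^\theta(\Phi)\big)\le J(Q)-J(Q^\theta)\le J(Q)-J(Q^0)\le T_1\KL(Q\|Q^0).
\]
Hence $Q(\Phi)-Q^0(\Phi)\le24\eps d+o(d)$, uniformly in $\Phi$. Since $\eps$ is arbitrary, (a) follows.

\medskip
(b) We construct a law that is almost as cheap as both $Q$ and $Q^\beta$ in every cost. Fix a small $\eps$, choose a common $L$ for $Q$, $Q^\beta$ and $R$, and fix $b\ge\max\{2r,(C_L+2)/\eps\}$. Divide the ring into arcs of length $b$ and one last arc with length in $[b,2b)$. Call an arc $A=[i,i+b)$, other than the last one, \emph{regular} if
\begin{itemize}
\item $i$ and $i+b$ are good for $Q$, $Q^\beta$ and $R$, and
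\item the marginals of $Q$ and $Q^\beta$ on $A^+=[i-2r,i+b+2r]$ are within $\eps$ in total variation.
\end{itemize}
By averaging over rotations, for large $d$ we can choose the partition so that the other arcs contain at most $C\eps d$ sites.

For a regular arc, take the minimum of the two marginals on $A^+$ and restrict it to $G_i\cap G_{i+b}$. This measure has mass at least $1-3\eps$. After normalisation, it is the marginal on $A^+$ both of a law $fQ$ and of a law $f'Q^\beta$, where $f,f'\le1+4\eps$ vanish outside $G_i\cap G_{i+b}$. We use its marginal on $A$. On each maximal run $[i,i')$ of the remaining arcs, we use $R$ conditioned on $G_i\cap G_{i'}$. Let $S$ be the resulting splice.

Apply Lemma \ref{lmSplice} and \eqref{eqFiller} twice, first with the laws $fQ$ and then with the laws $f'Q^\beta$. Both choices produce the same $S$, so
\[
c(S)\le(1+4\eps)^2\min\{c(Q),c(Q^\beta)\}+(C_L+2)\frac db+C\sqrt\eps\,d\le\min\{c(Q),c(Q^\beta)\}+C\sqrt\eps\,d .
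\]
Now $J(Q^\beta)\le J(S)$, and the coefficients of the costs in $J$ lie in $[1,T_1]$. Therefore $(c(Q^\beta)-c(Q))_+\le C\sqrt\eps\,d$ for every cost, with $C$ independent of $\eps$.

\medskip
(c) Lemma \ref{lmGap} gives $J(Q)=J(Q^\beta)+o(d)$, hence $\KL(Q\|P)\le Cd$. By (a) and (b), no cost of $Q$ falls below that of $Q^\beta$ by more than $o(d)$. Their weighted sums agree up to $o(d)$, so each cost does too.

\medskip
(d) Suppose that the $k$-th event has probability bounded away from zero along a subsequence, and let $Q$ be $Q^\beta$ conditioned on it. Then $\KL(Q\|Q^\beta)=O(1)$. The event depends only on the path up to $t_k$, so $\cH_k(Q)\ge\cH_k(Q^\beta)+\eps d$. This contradicts (c) and \eqref{eqHF}. The last event is handled in the same way, with $\cF_n$ in place of $\cH_k$.
\end{proof}

\subsection{Estimates for the particle system}

Write $\hat s_k=-\log Z_k^N\ge0$ and $\gamma_k^N=Z_{k-1}^NN^{-1}\sum_j\delta_{\bar x_k^j}$. Let $\mathcal G_k$ be the $\sigma$-algebra generated by the algorithm before its $k$-th resampling. Given $\mathcal G_{k-1}$, the paths $\bar x_k^j$ are i.i.d.

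We use the usual unbiasedness property \cite{DelMoral04} in the following form. Let $\mu\ll\gamma_n$ be a finite signed measure and $\psi_k=\sd\mu_{|k}/\sd\gamma_k$. Then $(\gamma_k^N(\psi_k))_{k\le n}$ is a $(\mathcal G_k)$-martingale with mean $\mu(1)$. Indeed, $\psi_{k-1}$ equals $g_{k-1}$ times the conditional expectation of $\psi_k$ under $P$, given the path up to $t_{k-1}$. The first inequality in (b) below is familiar from variational inference \cite{Naesseth18}.

\begin{lemma}\label{lmPF}
\begin{enumerate}[(a)]
\item $Q_n^N\le N^nP_{|n}$. If $\log N\le Cd$, then $\E[\hat s_n\one_B]\le Cp\,(d+\log(1/p))$ for every event $B$ of probability $p$.
\item $\cF_n(Q_n^N)\le\E\hat s_n$, and $\cH_k(Q_n^N)\le\E\hat s_{k-1}+\log N$ for $k\le n$.
\item Let $Q\ll P$ be a law on $\Omega_n$ and $f_k=\sd Q_{|k}/\sd\gamma_k$. For $|\phi|\le1$ and any positive numbers $\zeta,b_1,\dots,b_n$,
\[
\E\big[1\wedge|\gamma_n^N(f_n\phi)-Q(\phi)|\big]\le\sqrt{n\zeta}+\sum_{k=1}^n\Big[2Q(f_k>b_k)+\Prob(b_kZ_{k-1}^N>\zeta N)\Big].
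\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A resampled path is one of $N$ exchangeable paths, so each resampling multiplies the bound on its density by at most $N$. This proves the first claim. It also shows that the law of $\bar x_k^1$ given $B$ has entropy at most $n\log N+\log(1/p)$ relative to $P$. Now use \eqref{eqEnergy} and $\hat s_n\le\sum_k(\log N-\log g_k(\bar x_k^1))$.

(b) For a bounded path function $\phi$, we have $\E[Z_n^Ne^{\phi(x_n^1)}]=\gamma_n(g_ne^\phi)$. The restriction of $x_n^1$ to $[0,t_k]$ is one of the $\bar x_k^j$. Hence, if $\phi$ depends only on this restriction, $\E[Z_{k-1}^Ne^{\phi(x_n^1)}]\le N\gamma_k(e^\phi)$. Apply Jensen's inequality and the formula $\KL(Q\|\mu)=\sup_\phi\{Q(\phi)-\log\mu(e^\phi)\}$.

(c) Let $B=\bigcap_k\{f_k\le b_k\}$ and $\mu=\phi\one_BQ$. Its densities satisfy $|\psi_k|\le f_k\wedge b_k$. The martingale $M_k=\gamma_k^N(\psi_k)$, with $M_0=\mu(1)$, therefore obeys
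\[
\mathrm{Var}(M_k\,|\,\mathcal G_{k-1})\le\frac{b_kZ_{k-1}^N}{N}\,\E[\gamma_k^N(f_k)\,|\,\mathcal G_{k-1}].
\]
Since $\E\gamma_k^N(f_k)=1$, the sum
\[
\sum_k(M_k-M_{k-1})\one\{b_kZ_{k-1}^N\le\zeta N\}
\]
has second moment at most $n\zeta$. It equals $M_n-M_0$ unless one of the indicators vanishes. Finally, both $\E|M_n-\gamma_n^N(f_n\phi)|$ and $|M_0-Q(\phi)|$ are at most $Q(B^c)$.
\end{proof}

\subsection{Proof of Proposition \ref{prDual}}\label{ssDual}

The functionals $\cH_k$ and $\cF_n$ are convex and weakly lower semicontinuous, and they are finite on laws of finite entropy. Moreover, $\cF_n$ is strictly convex and has compact sublevel sets. Hence \eqref{eqPrimal} has a unique minimiser as soon as it has a feasible point.

We show by induction that there are $\delta>0$, independent of $d$, and a law $Q_n^\circ$ such that
\begin{equation}\label{eqSlater}
\cF_n(Q_n^\circ)\le Cd,\qquad\cH_k(Q_n^\circ)\le s_{k-1}+\log N-2\delta d\quad\text{for }k\le n.
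\end{equation}
For $n=1$, take $P$. For $n>1$, take $(1-\theta)Q_{n-1}^\star+\theta Q_{n-1}^\circ$ and continue the paths with \eqref{eqSDE}. By convexity, the first $n-1$ constraints have slack of order $\theta d$, and $\cH_n\le s_{n-1}+C\theta d$. A small fixed $\theta$ works because $\log N\ge\alpha_-d$. The bound on $\cF_n$ follows from \eqref{eqEnergy}.

For $0\le\eta\le\delta$, lower the right-hand sides of the $n$ constraints in \eqref{eqPrimal} by $\eta d$, keeping $s_0,\dots,s_{n-1}$ unchanged. Denote the new value by $s_n^\eta$ and the minimiser by $Q_n^\eta$. Condition \eqref{eqSlater} allows us to apply Lagrange duality \cite[Section 8.6]{Luenberger}. It gives
\[
s_n^\eta=\max_{\lambda\ge0}\ \min_Q\Big\{\cF_n(Q)+\sum_k\lambda_k\big(\cH_k(Q)-s_{k-1}-\log N+\eta d\big)\Big\}.
\]
Furthermore, for every maximiser $\lambda$, the inner minimum is attained at $Q_n^\eta$, and $\lambda_k=0$ whenever the $k$-th constraint is strict.

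The relations $T_k=1+\sum_{j\ge k}\lambda_j$ identify $\lambda\ge0$ with $\beta\in(0,1]^n$. By \eqref{eqJ} and Lemma \ref{lmGap}, $Q_n^\eta=Q^\beta$, and the case $\eta=0$ is \eqref{eqDual}. Evaluating the expression in braces at $Q_n^\circ$ gives $0\le s_n^\eta\le Cd-\delta d\sum_k\lambda_k$, so $T_1\le C$. For later use, testing with $(1-\eta/\delta)Q_n^\star+(\eta/\delta)Q_n^\circ$ gives
\begin{equation}\label{eqPerturb}
s_n^\eta\le s_n+C\eta d .
\end{equation}
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thMain}}\label{ssMain}

We prove (a) and (b) together by induction. Assume that $\E|\hat s_k-s_k|=o(d)$ for all $k<n$, which is trivial for $k=0$.

Fix $\eta\in(0,\delta]$. Apply Lemma \ref{lmPF}(c) to $Q=Q_n^\eta$, with
\[
b_k=Ne^{s_{k-1}-\eta d/2},\qquad\zeta=e^{-\eta d/4},\qquad\phi=\one\{f_n/g_n\le e^{s_n^\eta+\eta d}\}.
\]
The law $Q$ is a discounted transform with $T_1\le C$, and $\cH_k(Q)\le\log b_k-\eta d/2$. Lemma \ref{lmRigid}(d) thus gives $Q(f_k>b_k)\to0$ and $Q(\phi)\to1$. By the induction hypothesis,
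\[
\Prob(b_kZ_{k-1}^N>\zeta N)=\Prob(\hat s_{k-1}<s_{k-1}-\eta d/4)\to0 .
\]
Hence $\gamma_n^N(f_n\phi)\to1$ in probability. Moreover,
\[
Z_n^N=\gamma_n^N(g_n)\ge e^{-s_n^\eta-\eta d}\,\gamma_n^N(f_n\phi).
\]
Since $\eta$ is arbitrary, \eqref{eqPerturb} shows that $(\hat s_n-s_n)_+/d\to0$ in probability. Lemma \ref{lmPF}(a) provides uniform integrability, so
\begin{equation}\label{eqUpper}
\E(\hat s_n-s_n)_+=o(d).
\end{equation}

Now let $\beta$ maximise \eqref{eqDual}. Since $\lambda_k=0$ for strict constraints, $J(Q_n^\star)=s_n+\sum_k\lambda_k(s_{k-1}+\log N)$. Lemmas \ref{lmGap} and \ref{lmPF}(b) yield
\[
0\le\KL(Q_n^N\|Q_n^\star)\le J(Q_n^N)-J(Q_n^\star)\le(\E\hat s_n-s_n)+\sum_{k=1}^n\lambda_k(\E\hat s_{k-1}-s_{k-1}).
\]
The last sum is $o(d)$, because the multipliers are bounded. Together with \eqref{eqUpper}, this proves (b) and shows that $\E\hat s_n-s_n=o(d)$. Using \eqref{eqUpper} once more gives (a).

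The first claim in (c) follows from (b) and Lemma \ref{lmRigid}(a). Suppose that the second claim fails. Along a subsequence, and after a change of sign if needed, there are then $\rho$-local sums and $\eps>0$ such that $B=\{\Phi>Q_n^\star(\Phi)+\eps d\}$ has $Q_n^N(B)\ge\eps$. But
\[
\KL\big(Q_n^N(\cdot\,|B)\,\big\|\,Q_n^\star\big)\le\eps^{-1}\big(\KL(Q_n^N\|Q_n^\star)+\log2\big)=o(d),
\]
which contradicts Lemma \ref{lmRigid}(a). \qed

\subsection{Proof of Theorem \ref{thWeights}}\label{ssWeights}

Let $w$ be the weight of the particle selected as $x_n^1$. We displace one coordinate and compare the responses of the PF and of $Q_n^\star$. The argument is in the spirit of stochastic stability for spin glasses \cite{AC98}.

Fix $\vartheta\in(0,1)$ and $\delta\in(0,1)$. Choose $\eps$ so small that the set $O'$ of sites that have a Gaussian likelihood and are good for $Q_n^\star$ has size at least $d/C$. For $i\in O'$, there is $z_i\in[-L,L]$ such that
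\[
B_i=G_i\cap\{|X_i(t_n)-z_i|\le\delta\}\qquad\text{satisfies}\qquad Q_n^\star(B_i)\ge\delta/C .
\]
Choose $\nu_i$ with $g_{n,i}(z_i+\nu_i)=\vartheta g_{n,i}(z_i)$ and $\nu_i^2\le2\sigma_y^2\log(1/\vartheta)$. Let $\tau_i$ add $\nu_i(t-t_{n-1})_+/(t_n-t_{n-1})$ to the $i$-th coordinate of a path. Put $\vartheta_i=(g_n\circ\tau_i)/g_n$. On $B_i$ we have $\vartheta_i=\vartheta(1+O(\delta))$.

By Girsanov's theorem and non-explosion,
\begin{equation}\label{eqShift}
P(\psi)=P\big((\psi\circ\tau_i)\Lambda_i\big),\qquad\Lambda_i=\exp\Big\{-\int_{t_{n-1}}^{t_n}v^\top\sd W-\frac12\int_{t_{n-1}}^{t_n}|v|^2\sd t\Big\},
\end{equation}
where
\[
\sigma v_l=\frac{\nu_i\one_{\{l=i\}}}{t_n-t_{n-1}}+a_l(X,t)-a_l(\tau_iX,t).
\]
The identity also holds conditionally on the path up to $t_{n-1}$. Only the entries $v_l$ with $|l-i|\le r$ are nonzero, so $\Lambda_i$ depends only on the sites in $V_i$.

On $G_i$ the process $v$ is bounded. Under $Q_n^\star$, the process $W$ is a Wiener process plus $\int u^{Q_n^\star}\sd t$, and $e_{n,l}(Q_n^\star)\le L$ for $l\in V_i$. Hence $Q_n^\star(\one_{G_i}|\log\Lambda_i|)\le C$.

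Set $\psi_i=\one_{B_i}\min\{1,1/\Lambda_i\}$ and $\phi_i=\Lambda_i\psi_i$. Both $\sum_{i\in O'}\phi_i$ and $\sum_{i\in O'}\psi_i\circ\tau_i^{-1}$ are $2r$-local sums. Jensen's inequality gives $Q_n^\star(\phi_i)\ge Q_n^\star(B_i)\exp\{-C/Q_n^\star(B_i)\}$. Therefore
\[
\bar\phi=\frac1d\sum_{i\in O'}Q_n^\star(\phi_i)
\]
is bounded away from zero for fixed $\delta$.

Apply \eqref{eqShift} to the last segment of $\bar x_n^j$, conditionally on its past and on the other particles. The shift replaces $w_n^j$ by $w_n^j\vartheta_i/(1-w_n^j+w_n^j\vartheta_i)$. Summing over $j$,
\[
Q_n^N(\psi_i\circ\tau_i^{-1})=\E\Big[\phi_i(x_n^1)\,\frac{\vartheta_i(x_n^1)}{1-w+w\vartheta_i(x_n^1)}\Big].
\]
The last transition of $Q_n^\star$ is tilted by $g_n^{\beta_n}$, so \eqref{eqShift} also gives
\[
Q_n^\star(\psi_i\circ\tau_i^{-1})=Q_n^\star\big(\phi_i\vartheta_i^{\beta_n}\big).
\]
Sum both identities over $i\in O'$ and divide by $d$. By Theorem \ref{thMain}(c), the left-hand sides differ by $o(1)$, and $d^{-1}\sum_i\phi_i(x_n^1)-\bar\phi\to0$ in $L^1$. Dividing by $\bar\phi$, we obtain
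\[
\E\frac{\vartheta}{1-w+w\vartheta}=\vartheta^{\beta_n}+O(\delta)+o(1).
\]
Let $\delta\to0$ and write $z=1-\vartheta$. Then $\E(1-zw)^{-1}-(1-z)^{\beta_n-1}\to0$ for every $z\in(0,1)$. Along any subsequence on which $\beta_n$ and the law of $w$ converge, we can compare the power series in $z$. This gives the stated moments, since $\E w^p=\E\sum_j(w_n^j)^{p+1}$. \qed

\subsection{Proofs of Corollary \ref{corThreshold} and Theorem \ref{thConstraints}}\label{ssRest}

\begin{proof}[Proof of Corollary \ref{corThreshold}]
The density of $(\Pi_m)_{|k}$ with respect to $\gamma_k$ depends only on $X(t_k)$. Hence
\begin{equation}\label{eqHPi}
\cH_k(\Pi_m)=\KL(\pi_{k|m}\|\xi_k)-\log Z_{k-1}.
\end{equation}

(a) Apply Lemma \ref{lmPF}(c) with $Q=\Pi_n$, $b_k=\exp\{\cH_k(\Pi_n)+\eps d/3\}$ and $\zeta=e^{-\eps d/3}$. Lemma \ref{lmRigid}(d) gives $Q(f_k>b_k)\to0$. Markov's inequality and \eqref{eqHPi} give $\Prob(b_kZ_{k-1}^N>\zeta N)\le e^{-\eps d/3}$. Since $f_n=g_n/Z_n$, we conclude that $(Z_n^N/Z_n)\pi_n^N(f)-\pi_n(f)\to0$ in probability, uniformly over $|f|\le1$. The case $f=1$ gives the first claim, and the second follows.

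(b) Note that $\KL(Q_m^\star\|\Pi_m)=s_m+\log Z_m$. Suppose that this is $o(d)$ for all $m\le n$ along a subsequence. Lemma \ref{lmRigid}(c), with $\beta\equiv1$, gives
\[
\cH_k(\Pi_m)=\cH_k(Q_m^\star)+o(d)\le-\log Z_{k-1}+\log N+o(d).
\]
By \eqref{eqHPi}, $I_n\le\log N+o(d)$, which is a contradiction. This proves the first inequality, and Theorem \ref{thMain}(a) gives the second, after decreasing $\delta$.

Suppose that the third inequality fails, for the same $m$, for all choices of $\delta$ and $\rho$. By a diagonal argument and Theorem \ref{thMain}(c), there is a subsequence along which $D_\rho(\Pi_m,Q_m^\star)\to0$ for every $\rho$. Lemma \ref{lmRigid}(b), with $Q=\Pi_m$ and $Q^\beta=Q_m^\star$, gives $\cF_m(\Pi_m)\ge\cF_m(Q_m^\star)-o(d)$. This contradicts the first inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thConstraints}]
(a) Lemma \ref{lmPF}(a) gives $\KL(Q_n^N\|P_{|n})\le n\log N=o(d)$. Apply Lemma \ref{lmRigid}(a) to the model with $g_k\equiv1$, for which $Q^\beta=P_{|n}$.

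(b) Fix $k<n$. Write $Y'=Y_{k+1:n}$, and let $\hat x$ be the output path evaluated at $t_k$. It is one of $N$ points that are independent of $Y'$ given $Y_{1:k}$. For any conditional density $\tilde p(y'|x)$, it follows that $\E[\tilde p(Y'|\hat x)/p(Y'|Y_{1:k})]\le N$, where $p$ denotes the true conditional densities. By Jensen's inequality,
\begin{equation}\label{eqList}
\log N\ge\E\log\tilde p(Y'|\hat x)-\E\log p(Y'|Y_{1:k}).
\end{equation}

Partition the ring into arcs $A$ with lengths in $[b,2b)$. Let $p_A(y'_A|x_A)$ be the density of the observations in $A$ for the SDE on $A$ started from $x_A$ at $t_k$, with the outside coordinates set to zero. This SDE does not explode, by Assumption \ref{asModel}(a). The drift is altered at $O(d/b)$ sites only. Girsanov's theorem, data processing and the moment bound in Assumption \ref{asData} therefore give
\[
\E\log\frac{p(Y'|X(t_k))}{\prod_Ap_A(Y'_A|X_A(t_k))}\le\frac{Cd}b .
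\]
Take $\tilde p=\prod_A\tilde p_A$, where $\tilde p_A=\frac12(p_A+\varphi_A)$ and $\varphi_A$ is a standard Gaussian density. Then $\tilde p\ge2^{-d/b}\prod_Ap_A$, and $|\log\tilde p_A|\le C(b+|y'_A|^2)$ uniformly in $x_A$.

Given the data, $X$ has law $\Pi_n$. The hypothesis on $D_{2b}$ and the Cauchy--Schwarz inequality thus allow us to replace $\hat x$ by $X(t_k)$ in \eqref{eqList}, with an error $o(d)$. We obtain
\[
\log N\ge\mathrm I(X(t_k);Y'\,|\,Y_{1:k})-Cd/b-o(d),
\]
and $b$ is arbitrary.
\end{proof}

\subsection{Proof of Lemma \ref{lmMoments}}\label{ssMoments}

We compare local energies at successive scales, as is customary for infinite particle systems \cite{FD77}. Fix $i$. For $l\ge2$, let $\varrho_j=e^{-|j-i|/l}$ and $\mathcal E_l=\sum_j\varrho_jX_j^2$. The quadratic part of \eqref{eqL96} contributes to the drift of $\mathcal E_l$ the term
\[
2\sum_j(\varrho_j-\varrho_{j+1})X_{j-1}X_jX_{j+1}\le\frac Cl\sum_j\varrho_j|X_j|^3\le\frac Cl\,\mathcal E_{2l}^{3/2}.
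\]
Since $\sum_j\varrho_j\le Cl$, It\^o's formula gives
\[
\mathcal E_l(t)\le Cl+\frac Cl\int_0^t\mathcal E_{2l}^{3/2}\,\sd s+\mathcal M(t),
\]
where $\mathcal M$ is a local martingale with quadratic variation at most $4\sigma^2\int_0^t\mathcal E_l\,\sd s$.

The Burkholder--Davis--Gundy constant in $L^l$ is $O(\sqrt l)$. With all weights equal to one the cubic term vanishes, and localisation gives $\|\,|X(t)|^2\|_{L^l}\le C(d+l)$. Hence $\mu_l=l^{-1}\sup_{t\le t_M}\|\mathcal E_l(t)\|_{L^l}$ is finite, and it is bounded by a constant when $l\ge d$. The weighted inequality gives $\mu_l\le C+Cl^{-1/2}\mu_{2l}^{3/2}+C\sqrt{\mu_l}$. So there is $C_1$, independent of $d$, $i$ and $l$, such that
\[
\mu_l\le C_1\big(1+l^{-1/2}\mu_{2l}^{3/2}\big)\quad\text{for all }l\ge2,\qquad \mu_l\le2C_1\quad\text{for }l\ge d .
\]
Downward induction over powers of two yields $\mu_l\le2C_1$ for every such power with $l\ge(2C_1)^3$. As $X_i^2\le\mathcal E_l$, the lemma follows. \qed

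\section{Conclusions}\label{sConclusions}

For locally interacting diffusions on a ring, a PF with $e^{\alpha d}$ particles asymptotically solves a Bayesian problem with entropy constraints. Its particles follow an $h$-transform that discounts future data. The discount factors determine its forecast scores and its local marginals. The limit law of the current weights reveals only the last factor, so a PF can be inconsistent while its effective sample size diverges. A barrier changes the dynamics to which the discount is applied, but no causal constraint avoids the cost of keeping enough ancestors for observations that have not yet arrived.

The analysis is restricted to a fixed number of observation times, one spatial dimension, additive noise, a known initial state, product likelihoods and exact simulation of the SDE. It gives no rates for the $o(d)$ terms. Exactly truncated kernels, and barriers that couple all the coordinates, are covered by Theorem \ref{thConstraints}(b) but not by Theorem \ref{thMain}. The behaviour of the discount factors over long time horizons remains open.

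\begin{thebibliography}{99}

\bibitem{AC98} Aizenman, M., Contucci, P.: On the stability of the quenched state in mean-field spin-glass models. J. Stat. Phys. \textbf{92}, 765--783 (1998)

\bibitem{Bengtsson08} Bengtsson, T., Bickel, P., Li, B.: Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. IMS Collections \textbf{2}, 316--334 (2008)

\bibitem{BK} Bolthausen, E., Kistler, N.: A quenched large deviation principle and a Parisi formula for a perceptron version of the GREM. arXiv:1011.5686 (2010)

\bibitem{BLP} Bricmont, J., Lebowitz, J.L., Pfister, C.-E.: On the equivalence of boundary conditions. J. Stat. Phys. \textbf{21}, 573--582 (1979)

\bibitem{Chatterjee18} Chatterjee, S., Diaconis, P.: The sample size required in importance sampling. Ann. Appl. Probab. \textbf{28}, 1099--1135 (2018)

\bibitem{DelMoral04} Del Moral, P.: Feynman--Kac Formulae. Springer (2004)

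\bibitem{Derrida85} Derrida, B.: A generalization of the random energy model which includes correlations between energies. J. Physique Lett. \textbf{46}, 401--407 (1985)

\bibitem{DST} Desmarais, C., Schertzer, E., Talyig\'as, Z.: $K$-branching random walk with noisy selection: large population limits and phase transitions. Preprint (2025)

\bibitem{ELM25} Erdogan, U., Lord, G.J., Miguez, J.: On a class of constrained Bayesian filters and their numerical implementation in high-dimensional state-space models. arXiv:2512.11012 (2025)

\bibitem{ELM26} Erdogan, U., Lord, G.J., Miguez, J.: On a class of constrained particle filters for continuous-discrete state space models. arXiv:2604.21538 (2026)

\bibitem{Follmer85} F\"ollmer, H.: An entropy approach to the time reversal of diffusion processes. In: Stochastic Differential Systems, Lecture Notes in Control and Information Sciences \textbf{69}, 156--163. Springer (1985)

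\bibitem{FD77} Fritz, J., Dobrushin, R.L.: Non-equilibrium dynamics of two-dimensional infinite particle systems with a singular interaction. Comm. Math. Phys. \textbf{57}, 67--81 (1977)

\bibitem{Gordon93} Gordon, N.J., Salmond, D.J., Smith, A.F.M.: Novel approach to nonlinear/non-Gaussian Bayesian state estimation. IEE Proc. F \textbf{140}, 107--113 (1993)

\bibitem{Huggins19} Huggins, J.H., Roy, D.M.: Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. Bernoulli \textbf{25}, 584--622 (2019)

\bibitem{Leonard12} L\'eonard, C.: Girsanov theory under a finite entropy condition. In: S\'eminaire de Probabilit\'es XLIV, 429--465. Springer (2012)

\bibitem{LS} Liptser, R.S., Shiryaev, A.N.: Statistics of Random Processes I, 2nd edn., Chapter 7. Springer (2001)

\bibitem{Luenberger} Luenberger, D.G.: Optimization by Vector Space Methods. Wiley (1969)

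\bibitem{Naesseth18} Naesseth, C.A., Linderman, S.W., Ranganath, R., Blei, D.M.: Variational sequential Monte Carlo. In: Proc. AISTATS, 968--977 (2018)

\bibitem{Rebeschini15} Rebeschini, P., van Handel, R.: Can local particle filters beat the curse of dimensionality? Ann. Appl. Probab. \textbf{25}, 2809--2866 (2015)

\bibitem{Ruelle87} Ruelle, D.: A mathematical reformulation of Derrida's REM and GREM. Comm. Math. Phys. \textbf{108}, 225--239 (1987)

\bibitem{Snyder08} Snyder, C., Bengtsson, T., Bickel, P., Anderson, J.: Obstacles to high-dimensional particle filtering. Mon. Weather Rev. \textbf{136}, 4629--4640 (2008)

\bibitem{Snyder15} Snyder, C., Bengtsson, T., Morzfeld, M.: Performance bounds for particle filters using the optimal proposal. Mon. Weather Rev. \textbf{143}, 4750--4761 (2015)

\end{thebibliography}

\end{document}
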